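# A Midpoint Proof of the De Leone–Mangasarian Theorem on Asynchronous Parallel Successive Overrelaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short self-contained proof is given of the theorem of De Leone and Mangasarian on asynchronous successive overrelaxation (SOR), with synchronization after each sweep, for the linear complementarity problem. Let the matrix $M$ be symmetric with a positive diagonal, and let $\sigma=\max_r\sum_{s\ne r}|M_{rs}|/M_{rr}$. The theorem states that, for a relaxation factor $0<\omega<2/(1+\sigma)$, every accumulation point of the iterates is a solution. The proof rests on the fact that the old and new values of a variable are equally far from their midpoint, so it does not matter which one a processor reads. The same calculation gives their line-search theorem, for $0<\omega<2/\sigma$, and enlarges that interval to $0<\omega<4/(1+\sigma)$ when $\sigma>1$.

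**Key Words:** Linear complementarity, asynchronous algorithm, successive overrelaxation, midpoint rule

**Abbreviated Title:** Midpoint Proof for Asynchronous SOR

## 1. Introduction

In the asynchronous SOR algorithm of De Leone and Mangasarian [2], several processors update the variables of a symmetric linear complementarity problem and wait for one another only at the end of a sweep. Each update therefore uses an unpredictable mixture of old and new values. The main result of [2], its Theorem 2.6, states that if the matrix has a positive diagonal and the relaxation factor lies in an explicit interval, then all accumulation points of the iterates are solutions.

The proof in [2] has two layers. A general theorem of Mangasarian [4, Theorem 2.1] reduces the claim to the uniform positive definiteness of a sequence of matrices that record the order of the updates. This property is then verified by splitting a permuted matrix into triangular parts, cancelling entries against a substitution matrix and its transpose, and permuting back. The line-search result uses a second general theorem [5, Theorem 3.2]. Later descent proofs for asynchronous gradient projection [1, 7, 8] allow more general delays, but must account for those delays over many iterations and have stepsize bounds that depend on them. Vigna [9] treats mixtures of old and new values within a sweep by induction on the update order, for linear systems with an M-matrix.

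The idea of the present proof is to work at the midpoint of a sweep. The change in the quadratic objective is exactly the step times the gradient at the midpoint. Each value that a processor reads, old or new, is exactly half a step from the midpoint. These two facts bound the change in the objective without any reference to the order of the updates. No permutation, substitution matrix, triangular splitting or outside convergence theorem is needed.

The remaining ingredients are standard. The projection inequality and the passage from descent to accumulation points go back at least to [4]. The midpoint formula is classical, and it appears in the discrete gradient study of SOR by Miyatake, Sogabe and Zhang [6], who identify serial SOR with a different, coordinatewise discrete gradient. The closest estimate we know is that of Ubl and Hale [8, Appendix I]. They compare the gradient used by a processor with the gradient along a single time step and bound the difference by row sums. With zero delays their stepsize bound reduces to the one used here. What we add is the comparison with the midpoint of a whole sweep, which removes the delay terms.

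Section 2 contains the complete proof of the main result (Theorem 2.3) and its corollary for diagonally dominant matrices. Section 3, which is not needed for the main result, obtains the other convergence theorems of [2] from the same calculation. These concern the line-search algorithm (Theorem 3.2) and the modified synchronous algorithm (Theorem 3.3). As in [2], the theorems describe accumulation points and do not assert that one exists.

Our notation follows [2]. The scalar product of $x,y\in R^n$ is $xy$, the 2-norm of $x$ is $\|x\|$, and $R^n_+$ is the nonnegative orthant. For real $a$ we put $a_+=\max\{a,0\}$. Row $r$ of a matrix $M$ is $M_r$. Superscripts count sweeps, and the indices $r,s$ run from $1$ to $n$.

## 2. Asynchronous Successive Overrelaxation

Throughout, $M\in R^{n\times n}$ is symmetric with a positive diagonal, $q\in R^n$ and $\omega>0$. The problem is to find $z$ such that

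$$Mz+q\ge 0,\quad z\ge 0,\quad z(Mz+q)=0. \tag{2.1}$$

Define

$$f(z):=\tfrac12 zMz+qz,\qquad \sigma:=\max_r\sum_{s\ne r}|M_{rs}|/M_{rr}. \tag{2.2}$$

Since $a-(a-b)_+=\min\{a,b\}$, a point $z$ solves (2.1) exactly when

$$z_r=\big(z_r-\omega(M_rz+q_r)/M_{rr}\big)_+\quad\text{for all } r. \tag{2.3}$$

**2.1 Asynchronous SOR Algorithm** Start with $z^0\in R^n_+$. In sweep $i=0,1,\ldots$ update each component $r$ once, by

$$z^{i+1}_r=\big(z^i_r-\omega(M_rx^{i,r}+q_r)/M_{rr}\big)_+. \tag{2.4}$$

Here $x^{i,r}$ is the vector of values read for this update, and each of its components $x^{i,r}_s$ is either $z^i_s$ or $z^{i+1}_s$.

**2.2 Remark** This includes every run covered by [2, Theorem 2.6]. There a sweep is written in permuted variables $y^i=P^iz^i$, with permuted data $N^i$ and $p^i$, and the residual $N^iy^i+p^i+K^i(y^{i+1}-y^i)$ is scaled by the inverse diagonal of $N^i$. Each entry $K^i_{rs}$ is $0$ or $N^i_{rs}$, so row $r$ of the residual uses either $y^i_s$ or $y^{i+1}_s$. In the original variables this is (2.4). Condition (2.5) below is condition (2.8) of [2].

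**2.3 Convergence Theorem** (De Leone and Mangasarian) Let $M$ be symmetric with a positive diagonal, and let

$$0<\omega<\frac{2}{1+\sigma}. \tag{2.5}$$

Then every accumulation point of a sequence $\{z^i\}$ generated by Algorithm 2.1 solves (2.1).

**Proof** Fix $i$, and put $d=z^{i+1}-z^i$, $m=\frac12(z^i+z^{i+1})$ and $h_r=M_rx^{i,r}+q_r$. By (2.4) we have $h_r\ge -M_{rr}d_r/\omega$, with equality unless $d_r=-z^i_r\le0$. Hence

$$d_rh_r\le -M_{rr}d_r^2/\omega. \tag{2.6}$$

Whether $x^{i,r}_s$ is old or new, $|m_s-x^{i,r}_s|=\frac12|d_s|$. Therefore

$$\begin{aligned}
f(z^{i+1})-f(z^i)&=d(Mm+q) &&\text{(Midpoint formula)}\\
&=\sum_r d_rh_r+\sum_{r,s}d_rM_{rs}\big(m_s-x^{i,r}_s\big)\\
&\le\sum_r d_rh_r+\tfrac12\sum_{r,s}|M_{rs}|\,|d_rd_s|\\
&\le-\sum_r\Big(\frac{M_{rr}}{\omega}-\tfrac12\sum_s|M_{rs}|\Big)d_r^2 &&\text{(By (2.6) and } 2|d_rd_s|\le d_r^2+d_s^2)\\
&\le-\gamma\|d\|^2,
\end{aligned}$$

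where the first and fourth lines use the symmetry of $M$, and $\gamma:=\big(\frac1\omega-\frac{1+\sigma}2\big)\min_rM_{rr}$ is positive by (2.5).

Now let $z^{i_j}\to\bar z$. Summing over $i<i_j$ and letting $j\to\infty$ gives

$$\gamma\sum_{i=0}^\infty\|z^{i+1}-z^i\|^2\le f(z^0)-f(\bar z),$$

so $z^{i+1}-z^i\to0$. Thus $z^{i_j+1}$ and all the vectors $x^{i_j,r}$ also tend to $\bar z$. In the limit (2.4) becomes (2.3) with $z=\bar z$. $\blacksquare$

Diagonal dominance of $M$ means that $\sigma\le1$, and strict diagonal dominance that $\sigma<1$. So we also obtain [2, Theorem 2.7].

**2.4 Corollary** Let $M$ be symmetric with a positive diagonal. The conclusion of Theorem 2.3 holds for $0<\omega<1$ if $M$ is diagonally dominant, and for $0<\omega\le1$ if it is strictly diagonally dominant.

**2.5 Remark** The endpoint of (2.5) cannot in general be included. Let $e$ be the vector of ones, let every entry of $M$ be $1$, and take $q=-e$, $z^0=0$ and $\omega=2/n=2/(1+\sigma)$. If $n$ processors work simultaneously and read only old values, the iterates alternate between $0$ and $\omega e$. The point $0$ is not a solution.

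## 3. Line-Search and Modified Synchronous Algorithms

The remaining theorems of [2] use some information about the order of the updates. We record it by setting $\theta^i_{rs}=1$ if the update of component $r$ in sweep $i$ uses the new value of component $s$, and $\theta^i_{rs}=0$ otherwise. No component uses its own new value, and two components cannot each use the other's. Thus

$$\theta^i_{rr}=0,\qquad \theta^i_{rs}+\theta^i_{sr}\in\{0,1\}. \tag{3.1}$$

**3.1 Line-Search Asynchronous SOR Algorithm** ([2, Algorithm 2.9]) Start with $z^0\in R^n_+$. Given $z^i$, perform one sweep to obtain $t^i$:

$$t^i_r=\big(z^i_r-\omega(M_rx^{i,r}+q_r)/M_{rr}\big)_+,\qquad x^{i,r}_s=z^i_s+\theta^i_{rs}(t^i_s-z^i_s), \tag{3.2}$$

where $\theta^i$ satisfies (3.1). Let $z^{i+1}$ minimize $f$ over the nonnegative points of the form $z^i+\lambda(t^i-z^i)$. As in [2], the algorithm presupposes that this minimum is attained.

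We repeat the midpoint calculation for a step of length $\lambda>0$. Drop the index $i$, and put $d=t-z$ and $h_r=M_rx^{r}+q_r$. Inequality (2.6) holds as before. The midpoint of the step is $z+\frac\lambda2d$, so by the symmetry of $M$,

$$\begin{aligned}
\frac{f(z+\lambda d)-f(z)}{\lambda}
&=\sum_rd_rh_r+\sum_{r,s}\big(\tfrac\lambda2-\theta_{rs}\big)M_{rs}d_rd_s\\
&=\sum_rd_rh_r+\tfrac12\sum_{r,s}(\lambda-\theta_{rs}-\theta_{sr})M_{rs}d_rd_s\\
&\le-\sum_r\Big(\frac{M_{rr}}\omega-\tfrac12\sum_s|\lambda-\theta_{rs}-\theta_{sr}|\,|M_{rs}|\Big)d_r^2.
\end{aligned}\tag{3.3}$$

**3.2 Convergence Theorem for Algorithm 3.1** Let $M$ be symmetric with a positive diagonal, let $\omega>0$, and suppose that

$$\omega\sigma<2\qquad\text{or}\qquad\omega(1+\sigma)<4. \tag{3.4}$$

Then every accumulation point of a sequence $\{z^i\}$ generated by Algorithm 3.1 solves (2.1).

**Proof** Fix $\lambda\in(0,\frac12]$ with $\lambda+(1-\lambda)\sigma<2/\omega$. A sufficiently small $\lambda$ serves in the first case of (3.4), and $\lambda=\frac12$ serves in the second. By (3.1), the factor $|\lambda-\theta_{rs}-\theta_{sr}|$ equals $\lambda$ for $s=r$ and is at most $1-\lambda$ for $s\ne r$. The coefficient in parentheses in the last line of (3.3) is therefore at least

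$$M_{rr}\Big(\frac1\omega-\frac{\lambda+(1-\lambda)\sigma}2\Big)>0.$$

The point $z^i+\lambda(t^i-z^i)$ is nonnegative, so it is a candidate in the line search. Hence, for some $\gamma>0$ independent of $i$,

$$f(z^{i+1})\le f\big(z^i+\lambda(t^i-z^i)\big)\le f(z^i)-\gamma\|t^i-z^i\|^2.$$

If $z^{i_j}\to\bar z$, summation gives $t^i-z^i\to0$, as in the proof of Theorem 2.3. Then $t^{i_j}$ and all $x^{i_j,r}$ tend to $\bar z$, and (3.2) becomes (2.3) with $z=\bar z$. $\blacksquare$

The first case of (3.4) is [2, Theorem 2.10]. It contains the intervals $0<\omega<2$ for diagonally dominant $M$ and $0<\omega\le2$ for strictly diagonally dominant $M$ of [2, Corollary 2.11]. The second case gives a larger interval than the first when $\sigma>1$.

Finally, consider the modified synchronous algorithm of [2]. Here $n=k\ell$, and each of $k$ processors holds $\ell$ consecutive components. A sweep has $\ell$ stages. In stage $a$ every processor updates its $a$th component by (2.4), using new values for the components treated in earlier stages and old values for the rest. There is no line search.

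**3.3 Convergence Theorem for the Modified Synchronous Algorithm** ([2, Theorem 2.8]) Let $M$ be symmetric with a positive diagonal, and let

$$0<\omega<\min_r\frac{2M_{rr}}{\sum_{s\equiv r\ (\mathrm{mod}\ \ell)}|M_{rs}|}. \tag{3.5}$$

Then every accumulation point of the modified synchronous iterates solves (2.1). The intervals of Corollary 2.4 also apply under the dominance assumptions stated there.

**Proof** The sum $\theta_{rs}+\theta_{sr}$ is $0$ when $r\equiv s\pmod\ell$, and is $1$ otherwise. With $\lambda=1$, only the terms with $s\equiv r$ remain in the inner sum of (3.3). By (3.5), $f(z^{i+1})-f(z^i)\le-\gamma\|z^{i+1}-z^i\|^2$ for a fixed $\gamma>0$, and the last paragraph of the proof of Theorem 2.3 applies unchanged. The final assertion holds because the algorithm is an instance of Algorithm 2.1. $\blacksquare$

The proofs above rely on the symmetry of $M$ and on synchronization after each sweep. They do not cover the multi-sweep algorithm tested in [2]. Multi-sweep methods for nonsymmetric problems are studied in [3].
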